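# The Bit Cost of Linear Convergence in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed decentralized methods such as LEAD converge linearly, at a rate that depends on the condition number. We ask how many bits are needed when $n$ agents hold arbitrary convex functions of $d$ variables. Write $\ell=\log(nd/\epsilon)$. We prove that every randomized protocol needs $\Omega(nd\ell\min\{d,\ell/\log(nd)\})$ bits, and that $O(nd^2\ell\log(nd))$ bits suffice on any connected network. Up to one logarithm, each bit of accuracy therefore has an asymptotic price of $d^2$ bits *per agent*, however many agents there are.

At moderate accuracy, large networks can do polynomially better. We give a protocol that uses $nd^{7/5}\ell^{O(1)}+(d\ell)^{O(1)}$ bits. This improves the per-agent cost $d^2$ of cutting planes, and also the cost $d^{3/2}$ known for linear programs.

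## 1 Introduction

We consider $n$ agents that jointly solve
$$\min_{x\in\mathbb B}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$
where $\mathbb B\subset\mathbb R^d$ is the unit ball and only agent $i$ knows $f_i$. For smooth, strongly convex and heterogeneous objectives, Liu et al. (2021) showed that their algorithm LEAD converges linearly with coarsely quantized messages. Each further bit of accuracy then costs a fixed amount of communication. Their bound on this amount grows with the condition number.

This leaves a basic question: what is the least possible cost when no condition number is assumed? In a large network the relevant quantity is the coefficient of $n$. One might hope that it equals the cost $d\ell$ of sending one vector, since a small sample of agents could do most of the work. Known lower bounds are consistent with this hope.

Our contributions are as follows.

- We prove that the average agent must exchange $\Omega(d^2\ell)$ bits once $\ell\gtrsim d\log(nd)$. For smaller $\ell$, the lower bound is quadratic in $\ell$. No structure is assumed of the protocol.
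- We match the first bound up to a factor $\log(nd)$, using cutting planes with difference compression.
- We show that this price can be avoided at inverse-polynomial accuracy. In a sufficiently large network, $\tilde O(d^{7/5})$ bits per agent suffice for all convex objectives.

## 2 Related Works

Difference compression gives linear convergence in DIANA (Mishchenko et al., 2019), in LEAD, and in the method of Kovalev et al. (2021). The lower bounds of Arjevani and Shamir (2015) and He et al. (2023) capture the condition number, for restricted classes of algorithms.

The bit complexity of (1) goes back to Tsitsiklis and Luo (1987). Korhonen and Alistarh (2021) prove a lower bound of order $nd\ell$ at high accuracy. Vempala et al. (2020) prove $\tilde\Omega(nd+d^2L)$ for regression with $L$-bit data. Ghadiri et al. (2024) prove $\Omega(ndL)$ for linear feasibility, under a restriction on rounds. In all these bounds the coefficient of $n$ is at most the length of one vector. Basu et al. (2025) obtain a $d^2$ bound in a binary oracle model.

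Cutting planes need $O(nd\ell)$ local gradients, and Dong et al. (2022) improve this when the $f_i$ depend on few coordinates. Ghadiri et al. (2024) solve well-conditioned linear programs with $\tilde O(nd^{3/2}+d^2)$ words.

Our lower bound uses the isolation of one agent (Phillips et al., 2012), pointer chasing (Nisan and Wigderson, 1993) and discrepancy (Chor and Goldreich, 1988). High-precision inner products are also the source of hardness in Ghadiri et al. (2024).

Our $d^{7/5}$ protocol uses the universal barrier (Nesterov and Nemirovskii, 1994) and sampling in the style of Clarkson (1995) and Langberg and Schulman (2010). Its regularizer is a Gaussian perturbation (Abernethy et al., 2014). Its slowly moving iterates draw on anytime averaging (Cutkosky, 2019), ball acceleration (Carmon et al., 2020) and nested body chasing (Bubeck et al., 2020; see also Martínez-Rubio and Guzmán, 2026). Its geometric input is the $MM^*$ estimate of Bizeul and Klartag (2025), sharpened by Bizeul (2026).

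## 3 Algorithm

Throughout, $0<\epsilon\le1/2$ and $\ell=\lceil\log_2(nd/\epsilon)\rceil$. We fix a minimizer $x^*$ of (1), with value $f^*$. The letter $G$ denotes a standard Gaussian vector or matrix. The *width* of a set $\mathcal C$ is $\mathbb E\sup_{u\in\mathcal C}\langle G,u\rangle$.

**Assumption 1 (Communication).** A coordinator exchanges prefix-free binary messages with the agents over private links. It chooses whom to address, and it produces the output. Local computation is unrestricted. The cost is the worst-case total number of bits.

A message in any other network can be relayed through the coordinator, at the cost of a factor two and an address.

**Assumption 2 (Objectives).** Each $f_i$ is convex and $1$-Lipschitz on $\mathbb B$, and $f_i(0)=0$.

A protocol *solves* (1) if it outputs $x\in\mathbb B$ with $f(x)\le f^*+\epsilon$ with probability at least $2/3$.

### 3.1 Cutting planes with difference compression

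For a convex body $\mathcal P$, let $\|g\|_{\mathcal P}=\max_{z,z'\in\mathcal P}\langle g,z-z'\rangle$. All norms and accuracies in Algorithm 1 refer to the current $\mathcal P$, which every agent knows.

**Algorithm 1.** Set $J=100d$, $\mathcal P=\mathbb B$, $\Delta=2n$, $x^{\rm ref}=0$, $h_i=0$ and $g_i^{\rm ref}\in\partial f_i(0)$. While $\Delta\ge n\epsilon$:

1. Let $x$ be the centroid of $\mathcal P$. Agent $i$ picks $g_i\in\partial f_i(x)$.
2. If some agent has $\|g_i-g_i^{\rm ref}\|_{\mathcal P}\ge J\Delta$, one such agent broadcasts a vector $e$ within $1/J$ of this difference, normalized. Intersect $\mathcal P$ with $\{z:\langle e,z-x\rangle\le3/J\}$.
3. Otherwise each agent quantizes $g_i-h_i$ to $q_i$, with error at most $\Delta/(nJ)$. The network computes $\hat g=\sum_i(h_i+q_i)$.
   - (a) If $\|\hat g\|_{\mathcal P}\ge\Delta/4$, intersect $\mathcal P$ with $\{z:\langle\hat g,z-x\rangle\le2\Delta/J\}$.
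   - (b) If not, set $x^{\rm ref}=x$, $g_i^{\rm ref}=g_i$, $h_i\leftarrow h_i+q_i$ and $\Delta\leftarrow\Delta/2$.

Output $x^{\rm ref}$.

### 3.2 Sketched path following

The second protocol estimates gradients from a few sampled agents. The danger is that an unsampled agent has a huge gradient at the current point. Each agent therefore watches the trajectory through a short sketch and reports when it may have become important.

**Smoothing.** Replace $f_i(x)$ by $\min_{z\in\mathbb B}[f_i(z)+\|x-z\|]+2\,\mathrm{dist}(x,\mathbb B)$. This extension is convex and $3$-Lipschitz, and projecting onto $\mathbb B$ does not increase it. With $\circ$ denoting the polar body, define
$$E_i=\{(x,s):\|x\|\le3,\ f_i(x)\le s\le10\},\qquad \phi_i(z)=\frac{\log\mathrm{vol}\,(E_i-z)^\circ}{d+2},$$
$$\psi_{i,\beta}(x)=\min_s[\beta s+\phi_i(x,s)].$$

**Gradient correction.** A phase starts from a point $y\in2\mathbb B$ and a parameter $\beta$. Let $z_i=(y,s_i)$ attain the minimum above, and let $p_i=\nabla\psi_{i,\beta}(y)$, so that $\nabla\phi_i(z_i)=(p_i,-\beta)$. Define the convex residual
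$$r_i(u)=1+\min_{h=(u,\sigma)}\big[\phi_i(z_i+h)-\phi_i(z_i)-2\langle\nabla\phi_i(z_i),h\rangle\big].$$
It equals $\psi_{i,2\beta}(y+u)-2\langle p_i,u\rangle$ up to a constant. The phase works on $F=\frac1n\sum_i\psi_{i,2\beta}$. A *query* at $u$ asks for
$$g(u):=\nabla F(y+(1-\gamma)u)=\frac1n\sum_i\big[2p_i+\nabla r_i((1-\gamma)u)\big].$$

**Parameters.** By decreasing $\epsilon$, we may assume that $\ell$ exceeds an absolute constant. Appendix A supplies a number $\Lambda=d\ell^{O(1)}$, regularizers $\omega_i$, and the procedure ESTIMATE. Set
$$K=\lceil d^{2/5}\rceil,\quad t=\ell^6K,\quad\gamma=\ell^{-2},\quad\Omega=\Lambda\ell^5,\quad\alpha=1/(Kd\ell^2).$$
Let $P$ be a sufficiently large fixed power of $d\ell$. A subscript $S$ denotes an average over the sample $S$.

**Algorithm 2 (one phase).**

1. Broadcast $y$, collect all $p_i$, and run the set-up of Appendix A. Draw $P^2d\ell^2$ agents uniformly with replacement to form $S$. Set $\mathcal P=\{v:\|y+v\|\le2\}$ and $\bar u=0$.
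2. For epochs $j=1,\dots,K$, as long as $\mathcal P\ne\emptyset$, find an *anchor* $a\in\mathcal P$ with $\langle\nabla\omega_S(a),v-a\rangle\ge-1$ for all $v\in\mathcal P$. Broadcast $a$ and $\bar u$, and set $\mathcal L=\mathbb R^d$. While $\mathcal P\cap\mathcal L\neq\emptyset$, pick a central point $v$ of this set (see B.5) and do the following.
   - (a) If $r_S(v)>2\ell^4$, restrict $\mathcal P$ to where the tangent of $r_S$ at $v$ is at most $\ell^4$.
   - (b) Otherwise, if $\omega_S(v)>j\Omega/K$, restrict $\mathcal L$ to where the tangent of $\omega_S$ at $v$ is at most $j\Omega/K-1$.
   - (c) Otherwise call $v$ a *target*. Put $u=(1-\alpha)\bar u+\alpha v$ and $\hat g=\text{ESTIMATE}(u,v)$. If $\langle\hat g,v-u\rangle\le-2$, set $\bar u=u$ and repeat (c). If not, record $(u,\hat g)$ and intersect $\mathcal P$ with $\{z:\langle\hat g,z-u\rangle\le-3\}$.
3. Let $\mathcal R$ be the initial ball, intersected with all half-spaces from (a) and those from (b) in epoch $K$. Find a distribution $\pi$ on the recorded pairs with $\mathbb E_\pi\langle\hat g,z-u\rangle\ge-3$ for all $z\in\mathcal R$. Draw $u$ from $\pi$, and return $y'=y+(1-\gamma)u$ and $2\beta$.

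Start from $y=0$ and $\beta=1$. Stop when $\beta\ge\ell^2/\epsilon$, and output the projection of $y$ onto $\mathbb B$. The protocol aborts if step 3 is impossible, if a phase makes more than $5\ell^2/\alpha$ queries, or if the bit budget of Theorem 3 is exceeded.

**Remark 1.** Ignoring powers of $\ell$, an average agent sends $t$ sketch vectors and receives $K$ anchors. It asks for the exact iterate $d/(t\sqrt K)$ times. Balancing the three counts gives $d^{2/5}$ vectors.

## 4 Theoretical Analysis

Assumptions 1 and 2 are in force. All proofs are in Appendix B.

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ such that, for $n\ge2$, $d\ge18$ and $\ell\ge C\log(nd)$, every randomized protocol solving (1) costs at least
$$c\,nd\ell\,\min\Big\{d,\frac{\ell}{\log(nd)}\Big\}\ \text{ bits}.$$

**Theorem 2 (High accuracy).** Algorithm 1 solves (1) deterministically with $O(nd^2\ell\log(nd))$ bits. It runs at this cost on any connected graph.

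**Corollary 1 (Price of linear convergence).** If $n\ge2$, $d\ge18$ and $\ell\ge Cd\log(nd)$, the optimal cost lies between $c\,nd^2\ell$ and $O(nd^2\ell\log(nd))$.

**Theorem 3 (Moderate accuracy).** Sketched path following solves (1) with
$$nd^{7/5}\ell^{O(1)}+(d\ell)^{O(1)}\ \text{ bits}.$$

**Remark 2.** In the hard instances, all functions are smooth and all but one are quadratic. Adding a negligible quadratic makes them strongly convex, with condition number $2^{O(\ell)}$. Theorem 1 thus applies to the function class of LEAD.

**Remark 3.** Taking $f_i$ to be the distance to agent $i$'s feasible set, Theorem 3 covers approximate linear and convex feasibility. It helps only when $n$ exceeds a large polynomial in $d\ell$. By Theorem 1, the factor $\ell^{O(1)}$ in its first term cannot be replaced by $\ell$.

## 5 Conclusion

Without a bound on the condition number, linear convergence costs $\tilde\Theta(d^2)$ bits per agent for each bit of accuracy. At inverse-polynomial accuracy, large networks need only $\tilde O(d^{7/5})$ bits per agent. We have not determined the exponent in this second regime, which lies in $[1,7/5]$. The results concern communication only, and we make no claim about running time.

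## Appendix A: Algorithm 2 from the agent's side

In each phase, agent $i$ privately computes the objects in the next two lemmas.

**Lemma 1 (Local geometry).** There is $\Lambda=d\ell^{O(1)}$, with $\Lambda\ge d$, such that each agent has a norm $|\cdot|_i$ and a Euclidean norm $\|\cdot\|_i$, the latter within a factor $2^{O(\ell)}$ of the standard one. In coordinates orthonormal for $\|\cdot\|_i$:

- (a) $r_i\ge0$, and $r_i(u)\le3$ whenever $|u|_i\le1$;
- (b) $\mathbb E|G|_i\le1/2$ and $|u|_i\le\|u\|_i$;
- (c) $\mathbb E\sup_u[\langle G,u\rangle-\Lambda r_i(u)]\le1$ and $\|u\|_i\le6\Lambda(1+r_i(u))$.

Widths, gradient norms and sketches of agent $i$ refer to these coordinates.

**Lemma 2 (Regularizer).** There is a convex function $\omega_i$, with $2$-Lipschitz gradient, such that $0\le\omega_i\le2\Lambda r_i+d+2$. Let $D_i$ be its Bregman divergence, and put
$$c_i(v,a)=\sqrt K\,D_i(v,a)+\omega_i(v)/\sqrt K.$$
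For all $a$ and $\rho$, the set $\{v:c_i(v,a)\le\rho\}$ has width at most $\rho$.

**Set-up.** Agent $i$ sends three independent $t\times d$ standard Gaussian maps $Z_i^0,Z_i^1,Z_i^2$. The coordinator *flags* agent $i$ if
$$\sup_u\frac{\|Z_i^0u\|}{\sum_j\|Z_j^0u\|}>\frac Pn,$$
where $0/0=0$. Flags last until the end of the phase.

**Procedure ESTIMATE$(u,v)$.**

1. Flag every agent with $\|Z_i^2v\|>24\Lambda P\sqrt t$.
2. Let $u_i^{\rm last}$ be the last query at which agent $i$ was contacted, initially $0$. *Contact* each unflagged agent with $\|Z_i^2(u-u_i^{\rm last})\|>\gamma\sqrt t/16$, as follows.
   - Let $u_i^{\rm ref}$ be the last value of $\bar u$ that the agent received. Then $u=(1-\tau)u_i^{\rm ref}+\tau\bar v$, where $\bar v$ is a convex combination of the targets used since. Send $\tau$, $Z_i^1u$ and $Z_i^2u$.
   - Without using $Z_i^2$, the agent looks for a point $\tilde u$ with $\|Z_i^1(u-\tilde u)\|\le1$ in the set
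   $$\mathcal C=(1-\tau)u_i^{\rm ref}+\tau\{w:\tau c_i(w,a)\le K\}.$$
   - If it finds one and $\|Z_i^2(u-\tilde u)\|\le\ell^2K$, it sets $\hat u=\tilde u+t^{-1}(Z_i^2)^\top Z_i^2(u-\tilde u)$. Otherwise it requests a *refresh*, receives $u$ and $\bar u$, and sets $\hat u=u$.
   - It asks to be flagged if the $|\cdot|_i$-distance from $\hat u$ to $\{r_i\le P\}$ exceeds $\gamma/8$.
3. Obtain $\nabla r_i((1-\gamma)u)$ from every flagged agent. Estimate the total over the other agents from a fresh uniform sample of size $(d\ell)^{O(1)}$. Return the resulting unbiased estimate of $g(u)$.

## Appendix B: Proofs of the theorems

### B.1 Two lemmas for the lower bound

The notation of B.1 and B.2 is local. Put $Q=nd\ell$, $m=\lfloor d/18\rfloor$, $p=2m$ and $M=2^{\lfloor\ell/20\rfloor}$. By taking $C$ large in Theorem 1, we may assume that $M$ exceeds any fixed power of $Q$.

**Lemma 3 (Hidden product).** Let $A\in\mathbb R^{m\times16m}$, $V\in\mathbb R^{16m\times m}$ and $T\in\mathbb R^{m\times m}$ be independent and standard Gaussian. Alice holds $A$ and $Y=MAV-T$, and Bob holds $V$. If Bob outputs $\hat T$ after at most $m^2\log_2M$ bits of interaction, then for every $\sigma>0$,
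$$\Pr\big[\|\hat T-T\|_F\le\sigma,\ \|Y\|_\infty\le M^2\big]\le2(8Q^2\sigma)^{m/2}+4M^{-m^2}.$$
Here $\|Y\|_\infty$ is the largest absolute entry.

*Proof.* Fix the randomness of the protocol, and define
$$I(\Xi)=\mathbb E\big[\mathbf 1_{\|Y\|_\infty\le M^2}\,e^{\mathrm i\langle\Xi,T-\hat T\rangle}\big].$$
Let $\Xi$ be diagonal with independent $N(0,\sigma^{-2})$ entries. Averaging the exponential over $\Xi$ gives $\exp(-\|\mathrm{diag}(T-\hat T)\|^2/2\sigma^2)$. So the probability in question is at most $2\,\mathbb E_\Xi|I(\Xi)|$.

Except with probability $(8Q^2\sigma)^{m/2}$, at least $m/2$ diagonal entries of $\Xi$ have absolute value at least $2Q^2$. It suffices to show that $|I(\Xi)|\le2M^{-m^2}$ for such $\Xi$.

Given $(A,V)$, the density of $Y$ is $(2\pi)^{-m^2/2}\mathbb E_Ge^{\mathrm i\langle G,MAV-Y\rangle}$. Each transcript corresponds to a product set of inputs, on which $\hat T$ depends only on $V$. Its contribution to $I(\Xi)$ is therefore at most
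$$(2\pi)^{-m^2/2}\int_{\|Y\|_\infty\le M^2}\mathbb E_G\Big|\mathbb E_{A,V}\,\xi(A,Y)\zeta(V)e^{\mathrm iM\langle\Theta,AV\rangle}\Big|\,dY$$
in absolute value, where $\Theta=\Xi+G$ and $|\xi|,|\zeta|\le1$. By Cauchy–Schwarz in $A$, the square of the inner modulus is at most
$$\mathbb E_{V,V'}\exp\Big(-\tfrac{M^2}2\|\Theta(V-V')^\top\|_F^2\Big)=\prod_{j=1}^m\big(1+2M^2s_j(\Theta)^2\big)^{-8m},$$
where the $s_j$ are singular values.

Except with probability $M^{-4m^2}$, we have $\|G\|\le Q^2$. Then $\Theta$ has at least $m/2$ singular values above $1$, and the modulus is at most $M^{-4m^2}$. Each transcript thus contributes at most $2M^{-2m^2}$, and there are at most $M^{m^2}$ transcripts. ∎

**Lemma 4 (Few heavy entries).** Let finitely many vectors $U_c$ be independent and uniform on $[-1,1]^p$. Condition on an event $\mathcal B$ of probability at least $2^{-2s}$. For $0<\delta<1$, call $c$ *heavy* if, with conditional probability at least $\delta$, $U_c$ lies within distance $\delta/(8\sqrt p)$ of some fixed affine hyperplane. Then at most $2s/\delta$ indices are heavy.

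*Proof.* Such a slab has unconditional probability at most $\delta/8$. So the conditional law of a heavy $U_c$ has relative entropy at least $\delta\ln8-\delta\ge\delta$. Relative entropy with respect to a product measure is superadditive, and its total is at most $\ln(1/\Pr\mathcal B)\le2s$. ∎

### B.2 Proof of Theorem 1

The minimizer will be determined one scale at a time. Each new scale requires multiplying a fresh vector by a hidden matrix.

**The instance.** Let $\lambda=Q^{-C_0}$, with $C_0$ a large constant, and let $k=\min\{m,\lfloor\log M/\log(1/\lambda)\rfloor\}$. Put $b=10^{-4}m^{-2}$. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^p$ and equal to $1$ on $[-\frac12+b,\frac12-b]^p$, whose first two derivatives are $(2m)^{O(1)}$.

For $j=0,\dots,k-1$, take an independent, uniformly shifted grid of cubes of side $\lambda^j$ in $\mathbb R^p$. Give each cell that meets the unit ball an independent uniform vector $U_{j,c}\in[-1,1]^p$, where $c$ is its center. Call this collection the *table* $U_j$. On each such cell put
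$$\Psi_j(x)=a\lambda^j\,\chi\big((x-c)/\lambda^j\big)\langle U_{j,c},x-c\rangle,$$
and put $\Psi_j=0$ elsewhere. Choose $a=(2m)^{-O(1)}$ so small that $a\sqrt p\le b$ and $\sum_j\|\nabla^2\Psi_j\|\le1$. Then $\Psi=\|x\|^2+\sum_j\Psi_j$ is $1$-strongly convex.

Use the variables $x=(x',x'')\in\mathbb R^{m}\times\mathbb R^m$ and $w\in\mathbb R^{16m}$, and ignore any other coordinates. Draw $V$, and independent $A_i,T_i$ for $i\ge2$, as in Lemma 3. With $Y_i=MA_iV-T_i$, define
$$F_1=\Psi(x)+\tfrac12M^6\|w-Vx''\|^2,\qquad F_i=\tfrac12\|x'-MA_iw+Y_ix''\|^2\quad(i\ge2).$$
With probability at least $0.99$, all the Gaussian entries are at most $Q$ in absolute value. Call this the *norm event*. On it, every $F_i$ is $M^7$-Lipschitz on the ball of radius $Q^3$, and $\|Y_i\|_\infty\le M^2$. Rescaling this ball and subtracting constants gives an instance of (1). An agent whose function violates the Lipschitz bound uses the zero function instead.

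**The minimizer.** Let $H=\sum_{i\ge2}[I,-T_i]^\top[I,-T_i]$ and $\Phi(x)=\Psi(x)+\frac12x^\top Hx$. With $e=w-Vx''$, we have $F_i=\frac12\|x'-T_ix''-MA_ie\|^2$. So $\sum_iF_i=\Phi$ when $e=0$. On the norm event, throughout the ball,
$$\sum_iF_i\ge\Phi(x)-MQ^{O(1)}\|e\|+\tfrac12M^6\|e\|^2\ge\Phi(x)-M^{-3}.\tag{2}$$

Put $B=(2I+H)^{-1}$ and $x_0=0$, and define
$$x_{j+1}=x_j-a\lambda^jB\,U_{j,c_j},\tag{3}$$
where $c_j$ is the level-$j$ cell containing $x_j$. Call $x_j$ *deep* if it is at distance at least $2b\lambda^j$ from the boundary of that cell. Since $x_j$ is independent of the level-$j$ shift, all the $x_j$ are deep with probability at least $1-4bpk\ge0.99$.

We have $\|x_k-x_j\|\le b\lambda^j$. So if all the $x_j$ are deep, then $\nabla\Psi_j(x_k)=a\lambda^jU_{j,c_j}$ for every $j$, and (3) gives $\nabla\Phi(x_k)=0$. The point $(x_k,Vx_k'')$ lies in the ball. Since $\epsilon\le M^{-19}$, inequality (2) and strong convexity show that the $x$-part of any $\epsilon$-solution is within $1/M\le\lambda^k$ of $x_k$.

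**Isolating one agent.** Let $\Delta=\lfloor m\log_2M/4\rfloor$ and $s=k\Delta$. Suppose that a protocol costs at most $(n-1)s/100$ bits. Then for some $i\ge2$, the link of agent $i$ carries more than $s$ bits with probability at most $0.01$.

Let Alice play agent $i$, and let Bob play everyone else. Make all random bits of the protocol public, and truncate or pad the conversation to exactly $s$ bits. Let $W$ denote everything Bob holds apart from the tables, including all $T_{i'}$ with $i'\ne i$.

Let $\Pi_j$ be the first $j\Delta$ bits, and let
$$\mathcal S_j=(A_i,Y_i,W,U_0,\dots,U_{j-1},\Pi_j).$$
Given $\mathcal S_j$, the remaining tables are uniform on the set $\mathcal B_j$ of values consistent with Bob's bits in $\Pi_j$. Bob can compute this set. For fixed values of the other data, the possible sets $\mathcal B_j$ form a partition into at most $2^s$ parts. So $\mathcal B_j$ has measure at least $2^{-2s}$, except with probability $2^{-s}$.

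Set $\eta=1/(4m)$ and $\delta=\eta/(2p)$, and define heavy cells of level $j$ by conditioning on $\mathcal B_j$. Let $\mathcal H_j$ list their centers, or be empty if $\mathcal B_j$ has measure below $2^{-2s}$. By Lemma 4, $|\mathcal H_j|\le2s/\delta$. Let $\mathcal H_k$ contain only the $x$-part of the output.

Let $\mathcal E_j$ be the event that both of the following hold:

1. the norm event occurs, $x_j$ is deep, and $c_j$ is not heavy;
2. $\mathcal H_{j+1}$ contains a point within $\sqrt p\,\lambda^{j+1}$ of $x_{j+1}$.

No cell of level $0$ is heavy. With probability at least $1/2$, the protocol succeeds and none of the exceptions above occurs. In that case $\mathcal E_j$ holds for the first $j$ such that $c_{j+1}$ is heavy, or for $j=k-1$ if there is none. Hence we can fix $j$ with $\Pr\mathcal E_j\ge2\eta$.

Condition 1 is determined by $\mathcal S_j$. So with probability at least $\eta$ over $\mathcal S_j$, condition 1 holds and condition 2 has conditional probability at least $\eta$.

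**Rewinding.** Alice and Bob first produce $\Pi_j$. They then repeat the following $p+1$ times, each time starting from $\Pi_j$. Bob draws new tables uniformly from $\mathcal B_j$, they exchange $\Delta$ more bits, and Bob picks a uniform element $\hat x^{(r)}$ of the resulting list $\mathcal H_{j+1}$. The total communication is at most $(k+p+1)\Delta\le m^2\log_2M$.

Fix a value of $\mathcal S_j$ as above. All the copies share $x_j$ and $c_j$. Let $U^{(0)},\dots,U^{(p)}$ be their values of $U_{j,c_j}$. With probability at least $\eta^{p+1}$, every copy satisfies condition 2, and given this the copies are still independent.

Since $c_j$ is not heavy, each $U^{(r)}$ then lies within $\delta/(8\sqrt p)$ of the affine hull of the others with probability at most $\delta/\eta$. With probability at least $1/2$, this happens for no $r\ge1$. In that case the matrix $\mathbf U$ with columns $U^{(r)}-U^{(0)}$ satisfies $\|\mathbf U^{-1}\|\le8p/\delta$.

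Finally, Bob picks the points promised by condition 2 with probability at least $(\delta/2s)^{p+1}$. Altogether, these events occur with probability at least
$$\tfrac12\eta\,(\eta\delta/2s)^{p+1}\ge Q^{-C_1m},$$
where $C_1$ does not depend on $C_0$.

When they occur, $\hat x^{(0)}$ lies in the cell $c_j$, because $x_j$ is deep. So Bob can read $\mathbf U$ from his tables. By (3), the matrix with columns $(\hat x^{(0)}-\hat x^{(r)})/(a\lambda^j)$ is within $2p\lambda/a$ of $B\mathbf U$. Bob therefore obtains $B$, and then $H=B^{-1}-2I$, with error $Q^{O(1)}\lambda$. The upper right block of $H$ is $-\sum_{i'\ge2}T_{i'}$, so he obtains $T_i$ with error $\sigma=Q^{O(1)-C_0}$. For large $C_0$ this contradicts Lemma 3.

The cost thus exceeds $(n-1)k\Delta/100$. It remains to note that $\min\{d,\ell/\log Q\}$ and $\min\{d,\ell/\log(nd)\}$ have the same order. This is immediate for $\ell\le(nd)^2$, and otherwise both have order $d$. ∎

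### B.3 Proof of Theorem 2

We use two facts about a convex body $\mathcal P$. A half-space through its centroid contains at most a fraction $1-1/\mathrm e$ of its volume (Grünbaum, 1960). A slab on which $\langle g,\cdot\rangle$ varies by $\rho$ contains at most a fraction $d\rho/\|g\|_{\mathcal P}$. The second fact follows by taking the two cones over a largest section. Together they show that each cut of Algorithm 1 leaves at most $3/4$ of the volume.

Let $X=x^*+\frac{\epsilon}{2J}(\mathbb B-x^*)$. While the algorithm runs, $n(f-f^*)\le\Delta/J$ on $X$. Let $l_i$ be the tangent of $f_i$ at $x^{\rm ref}$ with slope $g_i^{\rm ref}$. We claim that
$$X\subset\mathcal P,\qquad f_i-l_i\le2\Delta\ \text{on }X,\qquad\|h_i-g_i^{\rm ref}\|_{\mathcal P}\le\Delta,\qquad n(f(x^{\rm ref})-f^*)\le\Delta.$$
These hold initially, and $\|\cdot\|_{\mathcal P}$ only decreases. Let $l_i'$ be the tangent at $x$, let $g=\sum_ig_i$, and let $z\in X$.

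- In step 2, $(l_i'-l_i)(z)\le2\Delta$ and $(l_i'-l_i)(x)\ge0$. So $\langle g_i-g_i^{\rm ref},z-x\rangle\le2\Delta$, which gives $\langle e,z-x\rangle\le3/J$.
- In step 3(a), $\langle g,z-x\rangle\le n(f(z)-f(x))\le\Delta/J$ and $\|\hat g-g\|_{\mathcal P}\le\Delta/J$. So $z$ survives.
- In step 3(b), $\|g\|_{\mathcal P}\le\Delta/2$, so $n(f(x)-f^*)\le\Delta/2$. The nonnegative numbers $(f_i-l_i')(z)$ sum to at most $\Delta/J+\|g\|_{\mathcal P}\le\Delta$. Also $\|h_i+q_i-g_i\|_{\mathcal P}\le\Delta/2$. So the claims hold with $\Delta/2$.

The output is therefore an $\epsilon$-solution. Since $X\subset\mathcal P$, there are $O(d\ell)$ cuts, and $\Delta$ is halved $O(\ell)$ times.

In step 3, $\|g_i-h_i\|_{\mathcal P}\le(J+1)\Delta$. Round coordinates in a common Auerbach basis of this norm, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $e$, each $q_i$, and each partial sum of the $q_i$ take $O(d\log(nd))$ bits. Sums and broadcasts along a spanning tree give the stated cost. ∎

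### B.4 Proofs of Lemmas 1 and 2

We drop the index $i$. Let $X$ be uniform on $(E-z)^\circ$. For $z+h$ interior to $E$, the map $X\mapsto X/(1-\langle X,h\rangle)$ sends this body onto $(E-z-h)^\circ$. Its Jacobian gives
$$\phi(z+h)-\phi(z)=\tfrac1{d+2}\log\mathbb E(1-\langle X,h\rangle)^{-(d+2)}.$$
Hence $\phi$ is smooth and convex, and $b:=\nabla\phi(z)=\mathbb EX$. It tends to infinity at the boundary, where the polar becomes unbounded.

Let $N$ be the gauge of $E-z$, and put $\lambda(h)=1-\langle b,h\rangle$. Then $\lambda\ge0$ on $E-z$. Jensen's inequality and the bound $\langle X,h\rangle\le N(h)$ give
$$-\log\lambda(h)\le\phi(z+h)-\phi(z)\le-\log(1-N(h)).\tag{4}$$
Applying $\lambda\ge0$ along the graph of $f_i$ shows that $\|\nabla\psi_{i,\beta}\|\le2+3\beta$ on $\frac52\mathbb B$. In particular $\lambda\le2^{O(\ell)}$ on $E-z$.

We use the following form of the $MM^*$ estimate (Bizeul and Klartag, 2025; Bizeul, 2026).

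> Let $\mathcal Q\subset\mathbb R^{d+1}$ be a convex body with centroid $0$, support function $q$ and gauge $\|\cdot\|_{\mathcal Q}$. Then some invertible $A$ satisfies $\mathbb Eq(AG)\cdot\mathbb E\|A^{-\top}G\|_{\mathcal Q}\le Cd\log^{C}(d+2)$, with $C$ absolute.

*Proof of Lemma 1.* Apply this to $\mathcal Q=(E-z)^\circ-b$, whose support function is $q(h)=N(h)-\langle b,h\rangle$. Scale $A$ so that $\mathbb Eq(AG)=1/8$. Let $R(u,\sigma)=u$ and $\Sigma=RAA^\top R^\top$, and define
$$\|u\|_i=\|\Sigma^{-1/2}u\|,\qquad|u|_i=2\min_{Rh=u}[q(h)+q(-h)].$$

(a) For the $h$ attaining $r(u)$, inequality (4) gives
$$r(u)\ge2\lambda(h)-1-\log\lambda(h)\ge\lambda(h)\ge q(h)\ge0.\tag{5}$$
Since $-b\in\mathcal Q$, we have $-q(h)\le\langle b,h\rangle\le q(-h)$ for every $h$. If $|u|_i\le1$, some lift $h$ of $u$ therefore has $N(h)\le1/2$ and $-\langle b,h\rangle\le1/2$. By (4), $r(u)\le2+\log2\le3$.

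(b) The standard Gaussian for $\|\cdot\|_i$ is $RAG$, and $\mathbb E|RAG|_i\le1/2$. Every norm satisfies $|u|\le\sqrt{\pi/2}\,\|u\|\,\mathbb E|G|$.

(c) The dual standard Gaussian is $\zeta\sim N(0,\Sigma^{-1})$. The covariance of $R^\top\zeta$ is at most $(AA^\top)^{-1}$, so $\mathbb E\|R^\top\zeta\|_{\mathcal Q}\le\Lambda_0:=8Cd\log^C(d+2)$. By (5),
$$\langle\zeta,u\rangle-\Lambda r(u)\le\big(\|R^\top\zeta\|_{\mathcal Q}-\Lambda\big)q(h)\le2^{O(\ell)}\big(\|R^\top\zeta\|_{\mathcal Q}-\Lambda\big)_+.$$
A gauge with Gaussian mean at most $\Lambda_0$ is $\sqrt{2\pi}\Lambda_0$-Lipschitz. With $\Lambda=\ell\Lambda_0$, concentration bounds the expectation of the right side by $2^{O(\ell)}e^{-c\ell^2}\le1$.

Now restrict the supremum to $\{0,u\}$ and use $r(0)\le1$. This gives $\|u\|_i/\sqrt{2\pi}\le1+\Lambda\max\{1,r(u)\}$, which implies the second claim.

Finally, $r$ is finite on the unit ball of $\|\cdot\|_i$, so this ball lies in $5\mathbb B$. Also $r\le2^{O(\ell)}$ on $\frac12\mathbb B$, so (c) gives $\|u\|_i\le2^{O(\ell)}\|u\|$. ∎

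*Proof of Lemma 2.* With $*$ denoting convex conjugation, put
$$\kappa(\theta)=(2\Lambda r)^*(\theta)+\tfrac14\|\theta\|^2,\quad\Phi(\theta)=\mathbb E\kappa(\theta+G),\quad m_0=\mathbb E\kappa(2G),\quad\omega=\Phi^*+m_0.$$
Lemma 1(c) gives $m_0\le d+2$. Gaussian averages of a convex function increase with the variance. So $\Phi(0)\le m_0$ and $\Phi\ge(2\Lambda r)^*$, which are the two bounds on $\omega$. Since $\Phi$ is $\frac12$-strongly convex, $\nabla\omega$ is $2$-Lipschitz.

Let $\mu=K^{-1/2}$ and $\theta=\nabla\omega(a)$, so that $D(v,a)=\Phi^*(v)+\Phi(\theta)-\langle\theta,v\rangle$. Then
$$\mu\,\mathbb E\sup_v[\langle G,v\rangle-c(v,a)]=(1+\mu^2)\,\mathbb E\Phi\Big(\frac{\theta+\mu G}{1+\mu^2}\Big)-\Phi(\theta)-\mu^2m_0.$$
Because $\mu^2+(1+\mu^2)^2\le(1+2\mu^2)^2$, the first term on the right is at most
$$(1+\mu^2)\,\mathbb E\kappa\Big(\frac{(\theta+G)+\mu^2\cdot2G}{1+\mu^2}\Big)\le\Phi(\theta)+\mu^2m_0.$$
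Thus $\mathbb E\sup_v[\langle G,v\rangle-c(v,a)]\le0$, which gives the width bound. ∎

### B.5 Proof of Theorem 3

**Precision.** Points are rounded to a grid of mesh $2^{-C'\ell}$ before use, and all numbers are sent at this precision. The relevant gradients, the Lipschitz constants of $\nabla\omega_i$ and the sketch norms are $2^{O(\ell)}$, the last with overwhelming probability. These bounds do not depend on $C'$. For large $C'$, all rounding errors are absorbed by the slack in the estimates below, so we suppress them. A number costs $O(\ell)$ bits.

**The invariant.** Define
$$\Gamma=1+\frac1n\sum_i\langle p_i,y-x^*\rangle,\qquad h_i^*=(x^*,f_i(x^*))-z_i.$$
In the notation of B.4,
$$\Gamma=\frac1n\sum_i\lambda_i(h_i^*)+\beta\Big(\frac1n\sum_is_i-f^*\Big).\tag{6}$$
Both terms are nonnegative, so $\Gamma\ge0$ and $f(y)-f^*\le\Gamma/\beta$. Initially $\Gamma\le6$.

We will show that a phase starting with $\Gamma\le\ell^2$ ends with $\Gamma'\le\ell^2$, within the stated cost, with probability $1-O(\ell^{-2})$. There are $O(\ell)$ phases, so this proves the theorem.

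Assume $\Gamma\le\ell^2$, and put $u^*=(1-\gamma)(x^*-y)$. Using the lift $(1-\gamma)h_i^*$ in (4), together with (6), gives
$$\frac1n\sum_ir_i(u^*)\le1+\log(1/\gamma)+2\Gamma\le3\ell^2.\tag{7}$$
By (4), $\phi_i\ge\phi_i(z_i)-O(\ell)$ everywhere. With (6), this gives
$$F(y)-\inf F\le2\Gamma+O(\ell)\le3\ell^2.\tag{8}$$

**Central points.** Each new half-space in step 2 is at distance at least $\varrho=2^{-O(\ell)}$ from $v$. As the central point of $\mathcal P\cap\mathcal L$, take its nearest point to the centroid of its $\varrho/2$-neighborhood. After the cut, the new neighborhood lies in a half-space through that centroid. By Grünbaum's inequality, an epoch has $O(d\ell)$ cuts. So a phase has at most $1/\alpha$ targets.

**The sample.** By (7) and Markov's inequality, $r_S(u^*)\le\ell^4$ with probability $1-O(\ell^{-2})$. Then $\omega_S(u^*)\le\Omega-1$, and so $u^*\in\mathcal R$.

At the start of epoch $j$, we have $\omega_S\ge(j-1)\Omega/K-1$ on $\mathcal P$. By the choice of the anchor, every target of that epoch satisfies
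$$D_S(v,a)\le\omega_S(v)-\omega_S(a)+1\le\Omega/K+2.$$
Hence $c_S(v,a)\le4\Omega/\sqrt K$.

There are $2^{O(d\ell)}$ pairs of grid points. By Hoeffding's inequality and a union bound, with probability $1-e^{-c\ell^2}$ every target satisfies
$$\frac1n\sum_i\min\{r_i(v),P\}\le3\ell^4,\qquad\frac1n\sum_i\min\{c_i(v,a),P\}\le\frac{5\Omega}{\sqrt K}.\tag{9}$$
Call an agent *regular* if it is not flagged at set-up, and $r_i(v)<P$ and $c_i(v,a)<P$ for all targets.

Let $(e_l)$ be an Auerbach basis for the seminorm $\sum_j\|Z_j^0\cdot\|$, modulo its kernel. The ratio tested at set-up is at most $\sum_l\|Z_i^0e_l\|$, and these bounds sum over $i$ to at most $d$. Together with (9), this shows that the fraction of irregular agents is $O(\Omega/(\alpha P))$.

**The sketches.** Let $Z$ be a $t\times d$ standard Gaussian matrix. For a fixed vector $e$ and a fixed set $\mathcal C$ of width at most $K$, each of the following fails with probability at most $e^{-c\ell^2}$:
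$$\tfrac12\sqrt t\|e\|_i\le\|Ze\|\le2\sqrt t\|e\|_i,\tag{10}$$
$$|t^{-1}Z^\top Ze-e|_i\le C\ell\|e\|_i/\sqrt t,\tag{11}$$
$$\sqrt t\|e'\|_i\le\|Ze'\|+C\ell K\quad\text{for all }e'\in\mathcal C-\mathcal C.\tag{12}$$

The first is a chi-square bound. For the second, let $\xi=Ze/\|e\|_i$. The error vector is
$$\big(\|\xi\|^2/t-1\big)e+\|\xi\|\,\|e\|_i\,G_\perp/t,$$
where $G_\perp$ is an independent standard Gaussian in $e^\perp$. Now apply concentration and Lemma 1(b).

The third follows from Liaw et al. (2017). They show that for a bounded set $\mathcal T$ containing $0$, with probability at least $1-e^{-\ell^2}$,
$$\sup_{x\in\mathcal T}\big|\|Zx\|-\sqrt t\|x\|\big|\le C\big(\mathrm{width}(\mathcal T)+\ell\sup_{x\in\mathcal T}\|x\|\big).$$
For $\mathcal T=\mathcal C-\mathcal C$, both the width and the radius are $O(K)$.

We must justify reusing the sketches. Fix $i$ and all randomness except $Z_i^1,Z_i^2$. Consider the run in which $i$ is never flagged after set-up. Its anchors, targets and queries do not depend on $Z_i^1,Z_i^2$. The real run agrees with it up to and including the query at which $i$ is flagged.

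For each possible reference point and query of this run, $\mathcal C$ is fixed and has width at most $K$ by Lemma 2. Moreover $\tilde u$ is independent of $Z_i^2$. A union bound over agents and pairs of times, $2^{O(\ell)}$ events in all, makes (10)–(12) valid at every use. We also assume (10) for $Z_i^0u^*$, for every $i$.

Whenever an agent accepts $\tilde u$, (10) and (11) give
$$|u-\hat u|_i\le C\ell^3K/t=C\ell^{-3}<\gamma/8.\tag{13}$$
If $u\in\mathcal C$, then a point $\tilde u$ exists, and (12) and (10) show that it is accepted.

A regular agent is never flagged. Indeed, every target has $\|v\|_i\le12\Lambda P$ by Lemma 1(c). Every query is a convex combination of $0$ and targets, so $r_i(u)\le P$, and (13) applies.

**Accuracy of the estimates.** Suppose that agent $i$ is unflagged at the query $u$. By (10), (13) and the tests in ESTIMATE, $u$ is within $|\cdot|_i$-distance $3\gamma/8$ of $\{r_i\le P\}$. Convexity and Lemma 1(a) then give $0\le r_i\le P$ on the $\|\cdot\|_i$-ball of radius $\gamma/2$ around $(1-\gamma)u$. So the gradient at its center has norm at most $2P/\gamma$.

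The first test of ESTIMATE gives $\|v\|_i,\|u\|_i\le48\Lambda P$. The set-up test, Lemma 1(c) and (7) give
$$\|u^*\|_i\le\frac{4P}n\sum_j\|u^*\|_j=O(P\Lambda\ell^2).$$
So the inner products of each sampled gradient with $v-u$ and $u^*-u$ are bounded by $(d\ell)^{O(1)}$. By Hoeffding's inequality, with overwhelming probability every query satisfies
$$|\langle\hat g-g(u),v-u\rangle|\le1,\qquad|\langle\hat g-g(u),u^*-u\rangle|\le1.\tag{14}$$

**Restoring the invariant.** By (14) and convexity, each update of $\bar u$ decreases $F(y+(1-\gamma)\bar u)$ by at least $(1-\gamma)\alpha$. Each target causes one further query. By (8), there are at most $5\ell^2/\alpha$ queries, so the query limit is respected.

At the end, no point of the compact convex set $\mathcal R$ satisfies all the recorded cuts. The minimax theorem supplies the distribution $\pi$ of step 3. Since $u^*\in\mathcal R$, (14) gives $\mathbb E_\pi\langle g(u),u-u^*\rangle\le4$.

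With $\vartheta=(1-\gamma)^2$, we have
$$\vartheta\,(y'-x^*)=(1-\gamma)(u-u^*)+(1-\vartheta)(y-y').$$
Convexity and (8) give $\langle g(u),y-y'\rangle\le3\ell^2$. Therefore
$$\mathbb E_\pi\Gamma'\le1+(4+6\gamma\ell^2)/\vartheta\le12.$$
Since $\Gamma'\ge0$, it exceeds $\ell^2$ with probability at most $12/\ell^2$.

**Counting bits.** All work with sampled agents costs $(d\ell)^{O(1)}$ bits. This includes finding an anchor. Since $\omega_S$ is smooth, it suffices to minimize it to accuracy $2^{-O(\ell)}$ over the known set $\mathcal P$, which cutting planes do.

An irregular agent costs $O(\ell^3(d+t)/\alpha)$ bits. For $P$ large enough, these agents cost $O(n)$ bits in total.

A regular agent has three costs. The sums below run over queries, $v$ denotes the current target, and we use that $\sum\alpha\le5\ell^2$.

1. *Set-up and anchors.* These require $O(t+K)$ vectors.
2. *Refreshes.* Since $c_i(\cdot,a)$ is convex, $\tau c_i(\bar v,a)$ is at most $\sum\alpha\,c_i(v,a)$, summed since the last reference point. A refresh requires this sum to exceed $K$, and each query enters at most two such sums. By (9), the average number of refreshes is $O(\ell^2\Omega/K^{3/2})\le d^{2/5}\ell^{O(1)}$.
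3. *Contacts.* Between contacts, the query moves by at least $\gamma/32$ in $\|\cdot\|_i$. The query sequence has length at most $2\sum\alpha\|v-\bar u\|_i$. This is $O(\ell^2)\sum\alpha\|v\|_i$, because always $\|\bar u\|_i\le\sum\alpha\|v\|_i$. By Lemma 1(c) and (9), the average number of contacts is $d\ell^{O(1)}$, and each uses $O(t)$ numbers.

Each of the three costs averages at most $d^{7/5}\ell^{O(1)}$ bits per agent. Summing over the $O(\ell)$ phases completes the proof. ∎
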